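# The iteration bound of Karmarkar's projective algorithm is tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karmarkar's algorithm reduces the objective of a linear program with $n$ variables by a factor $\varepsilon$ in $O(n\log(1/\varepsilon))$ iterations. We prove that this bound is attained when the potential function is minimized exactly along every search line. For each $\gamma>0$ and each large $n$, one linear program of input length $L=O(n\log n)$ needs $\Omega(n\log(1/\varepsilon))$ iterations for all $\exp(-n^{1-\gamma})\le\varepsilon\le n^{-4}$. Hence the exponent of $n$ in the classical bound $O(nL)$ cannot be lowered. On a spectraplex with a single $2\times2$ block, the bound is attained for all small $\varepsilon$ and for every choice of step lengths.

## 1 Introduction

Karmarkar's algorithm [9] moves the current point to the center of a simplex by a projective transformation, and then improves a potential function by a constant. The objective is controlled by the $n$th root of a product of $n$ coordinates, which gives $O(n\log(1/\varepsilon))$ iterations. Nesterov and Nemirovskii [12] extended the method to other cones. The same accounting, with the determinant on a spectraplex, bounds the number of projective transformations in Chubanov's algorithm for positive-definite feasibility [7]. That paper is our starting point, and we use its setting.

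Path-following methods need only the factor $\sqrt n$; see Renegar [14]. One may therefore suspect that the factor $n$ comes from the analysis, especially when a line search is used. We show that for Karmarkar's algorithm it does not.

Anstreicher [3] and McDiarmid [10] proved that a single line search may gain only a constant. Anstreicher [4] showed that this can happen at every iteration, but his example is solved in $O(\log(n/\varepsilon))$ iterations. Powell [13] obtained about $n/20$ iterations on a regular polygon with $n$ sides. We know of no earlier example attaining the product of $n$ and $\log(1/\varepsilon)$. The lower bounds of Todd and Ye [16], Bertsimas and Luo [6], and Allamigeon et al. [1,2] concern other interior-point methods.

Our linear programs have feasible sets of bounded dimension and integer coefficients of $O(\log n)$ bits. For $n^{2-\gamma}$ iterations, the relative objective value after $k$ steps stays above $n^{-3}\exp(-O(k/n))$ (Theorem 2). The duration has to be limited, because every fixed linear program eventually converges at a rate corresponding to $\sqrt n$ (Theorem 1). For semidefinite programs there is no such limit (Theorem 3).

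From Powell we take the idea of making the iterates creep along a polygon. In his example the sides are used up after $O(n)$ steps. To reuse them, we let the iterates go around several polygons at different speeds, so that the joint position does not recur for a long time. A further $o(n)$ inequalities make this motion the locally preferred way to improve the objective. The main difficulty is that all polygons share one step length. We resolve it by constructing a stable periodic regime in which one polygon sets the step length and the others follow.

## 2 Projective transformations and the potential function

Let $K$ be a product of cones of positive semidefinite matrices whose orders sum to $n$. Let $\mathbf e$ be the identity, $\Delta=\{x\in K:\operatorname{tr}x=1\}$ the spectraplex, and $L_a(x)=a^{1/2}xa^{1/2}$. If all blocks have order one, $\Delta$ is a simplex. The problem
$$
\min\{\langle c,x\rangle: Ax=0,\ x\in\Delta\}
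$$
is *canonical* if $A\mathbf e=0$, $\langle c,\mathbf e\rangle>0$, and the optimal value is zero. The objective is then positive at every feasible point of $\operatorname{int}K$.

Karmarkar's algorithm starts at $x^0=\mathbf e/n$. At a point $x$, it computes the orthogonal projection $\bar c$ of $L_x(c)$ onto $\{w:AL_x(w)=0,\ \operatorname{tr}w=0\}$. The next point is $L_x(\mathbf e-\theta\bar c)$ divided by its trace, where $\theta\ge0$ keeps it in $\operatorname{int}K$. *Exact line search* chooses $\theta$ to minimize the potential $n\log\langle c,x\rangle-\log\det x$ at the next point.

Scale each iterate $x^k$ to a point $X^k$ of the affine space
$$
\mathcal A=\{X:AX=0,\ \langle c,X\rangle=\langle c,\mathbf e\rangle\}.
$$
Then $X^0=\mathbf e$, and the relative objective value is
$$
\mathrm{gap}_k:=\frac{\langle c,x^k\rangle}{\langle c,x^0\rangle}=\frac n{\operatorname{tr}X^k}.
$$
Let $\Phi$ be the restriction of $\log\det$ to $\mathcal A\cap\operatorname{int}K$. For linear programs the next lemma is due to Bayer and Lagarias [5].

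**Lemma 1.** *We have $X^{k+1}=X^k+td$, where $d$ is the Newton direction of $\Phi$ and $t\ge0$. Exact line search maximizes $\Phi$ on this line.*

**Proof.** After applying $L_{X^k}^{-1}$ we may assume $X^k=\mathbf e$. Let $c'$ be the projection of $c$ onto $\ker A$. Then
$$
\bar c=c'-\frac{\langle c',\mathbf e\rangle}{n}\mathbf e\ne0,\qquad d=\mathbf e-\frac{\langle c',\mathbf e\rangle}{\|c'\|^2}c'.
$$
So the interior points $\mathbf e-\theta\bar c$ and $\mathbf e+td$ generate the same rays, and corresponding $\theta$ and $t$ have the same sign. The potential is constant on rays and equals a constant minus $\Phi$ on $\mathcal A$. ∎

We will specify examples by an injective affine map $w\mapsto X(w)$ and a point $w^0$. We require that the first block of $X(w)$ is the scalar $1$, that $X(w^0)\in\operatorname{int}K$, and that the linear part of the map takes a nonzero value in $K$. Let $\ker A$ be the span of all $L_{X(w^0)}^{-1}(X(w))$, and let $c=(1,0,\dots,0)$. This problem is canonical. By Lemma 1, the algorithm takes Newton steps for $\log\det X(w)$ from $w^0$, and
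$$
\mathrm{gap}_k=n/\langle X(w^0)^{-1},X(w^k)\rangle. \tag{1}
$$

For a linear program, consider the minimizer of $\sum_j(Y_j/X_j)^2$ over $Y\in\mathcal A$. By a theorem of Dikin [8] (see also Stewart [15]), these minimizers form a bounded set as $X$ ranges over all positive vectors. Let $\chi\ge1$ bound their coordinates in absolute value. The first estimate below is Karmarkar's.

**Theorem 1.** *With exact line search, $\mathrm{gap}_k\le\exp(-0.3k/n)$. For a linear program, $\mathrm{gap}_k\le\varepsilon$ is also reached within $O(n\log(2\chi)+\sqrt n\log(n/\varepsilon))$ iterations.*

**Proof.** Let $d$ be the Newton direction after scaling the iterate to $\mathbf e$. There is a nonzero direction $u\in K$ in the scaled affine space, and $\langle d,u\rangle=\operatorname{tr}u\ge\|u\|$. Thus $\|d\|\ge1$. The step $t=1/(1+\|d\|)$ increases $\Phi$ by at least
$$
t\|d\|^2+t\|d\|+\log(1-t\|d\|)=\|d\|-\log(1+\|d\|)\ge0.3\|d\|.
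$$
The first claim follows from $\operatorname{tr}X/n\ge(\det X)^{1/n}$.

For a linear program, the minimizer mentioned above is $Y_j=X_j(1-d_j)$. If $p$ coordinates of $X$ exceed $2\chi$, then $\|d\|\ge\sqrt p/2$. Put $Z=\Phi-n\log(2\chi)$ and $\ell=\log(n/\varepsilon)$. After $O(n\log(2\chi))$ steps we have $Z\ge1$.

While the gap exceeds $\varepsilon$, we have $Z\le p\ell\le n\ell$, so each step increases $Z$ by at least $0.15\sqrt{Z/\ell}$. Doubling $Z$ therefore takes $O(1+\sqrt{Z\ell})$ steps. Summing over the doublings gives $O(\sqrt n\,\ell)$. ∎

## 3 Abstract periodic model

Let $\Omega=\{(z,y):y>z^2\}$, and put $r=\sqrt{y-z^2}$ and $\zeta=z+ir$. The tangent to the parabola at an integer $j$ has slack $y-2jz+j^2=|\zeta-j|^2$. By Euler's product for the sine,
$$
B(z,y)=\log|2\sin\pi\zeta|^2=\log(2\cosh2\pi r-2\cos2\pi z)
$$
is the symmetric sum of the logarithms of these slacks, after subtracting constants. Its Hessian is thus negative definite. Define
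$$
\Psi_\kappa(z,y)=B(z,y)+2\pi\kappa z,\qquad S_q(z,y)=(z-q,\ y-2qz+q^2).
$$
For an integer $q$, the shift $S_q$ preserves $r$ and $B$. Newton directions always refer to the affine coordinates $(z,y)$. A fixed point of a map is *attracting* if the Jacobian there has spectral radius less than one.

**Lemma 2.**

*(a) For some integer $q_1\ge1$ and some $\kappa_1>1/2$, the Newton step for $\Psi_{\kappa_1}$ with exact line search, followed by $S_{q_1}$, has an attracting fixed point whose step length $t_*$ lies in $(0,2)$.*

*(b) Fix $t\in(0,2)$. For some integer $q_2\ge1$ and some $\kappa_2>1/2$, the Newton step of length $t$ for $\Psi_{\kappa_2}$, followed by $S_{q_2}$, has an attracting fixed point.*

**Proof.** Write a direction as $(r\eta_1,\ 2zr\eta_1+2r^2\eta_2)$, and put $\eta=\eta_1+i\eta_2$. A step of length $t$ takes $(z,r)$ to $(z+r\xi,\ r\vartheta)$, where
$$
\xi=t\eta_1,\qquad \vartheta=(1+2t\eta_2-t^2\eta_1^2)^{1/2}. \tag{2}
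$$
We have $\Psi_\kappa=2\pi\operatorname{Re}\Theta(\zeta)$ with
$$
\Theta(\zeta)=(\kappa-i)\zeta+\pi^{-1}\log(1-e^{2\pi i\zeta}).
$$
By (2), the first two derivatives of $\operatorname{Re}\Theta$ along the line are
$$
r\operatorname{Re}(\Theta'\eta),\qquad r^2\operatorname{Re}(\Theta''\eta^2)+r|\eta|^2\operatorname{Im}\Theta'.
$$
Hence the Newton direction solves
$$
(-\operatorname{Im}\Theta')\,\bar\eta=\Theta'+r\Theta''\eta. \tag{3}
$$

Let $t_0=2$ in case (a) and $t_0=t$ in case (b). For a large integer $q$, set
$$
\kappa_0=\sqrt{2/t_0},\quad \xi_0=\sqrt{2t_0},\quad R=q/\xi_0,\quad \nu=4\pi Re^{-2\pi R}.
$$
Substitute $r=R+\rho$ and $\kappa=\kappa_0+\nu\beta$. Error terms below refer to $q\to\infty$ and hold in $C^1$ on compact sets of the new variables. Since
$$
\Theta'=\kappa-i+o(\nu),\qquad r\Theta''=\nu e^{2\pi i(z+i\rho)}+o(\nu),
$$
equation (3) gives
$$
\eta=\kappa_0+i+\nu(\beta+P+o(1)),\qquad P=P_1+iP_2=(\kappa_0-i)e^{-2\pi iz-2\pi\rho}.
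$$
Note that $\partial_zP_1=2\pi P_2$, $\partial_zP_2=-2\pi P_1$, and $\partial_\rho P=-2\pi P$. We can prescribe the argument of $P$ by choosing $z$.

In both cases we will obtain $\xi=\xi_0+\nu(U+o(1))$ and $\vartheta=1+\nu(V+o(1))$, where $V$ is affine in $\beta$ with nonzero slope. The step followed by $S_q$ is then
$$
z^+=z+\xi_0\rho+R\nu(U+o(1)),\qquad \rho^+=\rho+R\nu(V+o(1)).
$$
Fix $z$ and divide the second fixed-point equation by $R\nu$. The two equations converge to $\xi_0\rho=0$ and $V=0$, which have a nondegenerate solution $(\rho,\beta)$. So for large $q$ there is a fixed point for a suitable $\beta$.

Its Jacobian $T$ satisfies $\operatorname{tr}T=2+o(1)$ and
$$
\det(T-I)=-R\nu(\xi_0V_z+o(1)),\qquad
\det T=1+R\nu(U_z+V_\rho-\xi_0V_z+o(1)).
$$
A real $2\times2$ matrix has spectral radius less than one if $|\det T|<1$ and $\det(T\pm I)>0$. As $R\nu\to0$, it suffices to arrange
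$$
V_z<0,\qquad W:=U_z+V_\rho-\xi_0V_z<0. \tag{4}
$$

*Case (b).* By (2), $U=t(\beta+P_1)$ and $V=t(P_2-\xi_0(\beta+P_1))$. Therefore
$$
V_z=-2\pi t(P_1+\xi_0P_2),\qquad W=2\pi t\xi_0(2P_1+\xi_0P_2).
$$
Condition (4) holds when $P$ is a positive multiple of $-3\xi_0/4+i$.

*Case (a).* Put $t=2+\nu t'$. For bounded $t'$, the endpoint of the step has $r=R+O(1)$. The condition that the derivative along the line vanishes there is
$$
\kappa\eta_1+(\eta_2-t\eta_1^2)/\vartheta=o(\nu).
$$
By (2), $\vartheta=1+\nu(-t'+2P_2-4\beta-4P_1+o(1))$. After division by $\nu$, the condition becomes
$$
-6\beta-7P_1+3P_2-2t'=o(1).
$$
The implicit function theorem solves it for $t'$, and concavity shows that this is the exact line search. Substitution into (2) gives
$$
U=-\beta+\tfrac32(P_2-P_1),\qquad V=-\beta+\tfrac12(P_2-P_1).
$$
Thus $V_z=-\pi(P_1+P_2)$ and $W=-2\pi P_2$. At the fixed point $V=o(1)$, so $t'=-2P_1+o(1)$. Taking $P$ to be a positive multiple of $1+i$ gives both (4) and $t_*<2$. ∎

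Apply part (b) with $t=t_*$. Given $J\ge2$, put $M_1=M$ and $(M_l,\kappa_l,q_l)=(1,\kappa_2,q_2)$ for $2\le l\le J$. On $\Omega^J\times\mathbb R$ define
$$
\Psi=\sum_{l=1}^JM_l\Psi_{\kappa_l}(z_l,y_l)-\frac{v^2}2. \tag{5}
$$
Let $S$ act as $S_{q_l}$ on the $l$th pair and leave $v$ unchanged.

**Lemma 3.** *There are an integer $M\ge1$, nonempty compact sets $\mathcal B\subset\mathcal C\subset\Omega^J\times\mathbb R$, and $\theta>0$ with the following property. Let $\tilde\Psi$ be smooth and concave on an open convex set containing $\mathcal C$. Suppose that on $\mathcal C$ its first two derivatives are within $\theta$ of those of $\Psi$, and that a map $\tilde S$ is within $\theta$ of $S$. Then the Newton step for $\tilde\Psi$ with exact line search, followed by $\tilde S$, maps $\mathcal B$ into itself.*

**Proof.** The Newton direction of (5) is computed separately in each block and does not depend on $M$. The line search equation, divided by $M$, depends smoothly on $1/M$. At $1/M=0$ it involves only the first block and has a simple root.

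For this value of $1/M$, the fixed points of Lemma 2 and $v=0$ form a fixed point of the step followed by $S$. The Jacobian is block triangular. Its diagonal blocks are those of Lemma 2 and the number $1-t_*\in(-1,1)$. So the fixed point is attracting, and it persists for a large integer $M$.

In a suitable norm, a small closed ball $\mathcal B$ about this point is mapped into its own interior. Let $\mathcal C$ be a compact convex neighborhood, within $\Omega^J\times\mathbb R$, of all segments traversed by steps from $\mathcal B$.

As $\theta\to0$, the perturbed Newton directions converge uniformly on $\mathcal B$. For small $\theta$, the derivative along the perturbed line is positive slightly before the original step length and negative slightly after it. By concavity, the maximizer lies in between. The perturbed map therefore converges uniformly to the original one. ∎

## 4 Application to linear programming

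Fix $\gamma\in(0,1)$. Put $\alpha=\gamma/9$ and $J=\lceil2/\alpha\rceil+1$, and fix the data of Lemma 3. All implied constants may depend on $\gamma$. For a large integer $m$, let
$$
b=m^\alpha,\qquad h=m^{-2\alpha},\qquad H=m^{1-8\alpha},\qquad \mu=\lceil\log m\rceil.
$$
We first choose the speeds of the polygons.

**Lemma 4.** *For large $m$, there are integers $n_1,\dots,n_J$ such that $\omega_l:=2\pi q_lm/n_l\in[2,3]$ and*
$$
D(\delta):=\sum_l(1-\cos\omega_l\delta)\ge3/b\qquad(1\le|\delta|\le H).
$$

**Proof.** Choose the $n_l$ independently and uniformly subject to $\omega_l\in[2,3]$. Each $\omega_l$ has $\Theta(m)$ possible values, with spacing $\Theta(1/m)$. Put $\eta=4b^{-1/2}$. For fixed $\delta\in[1,H]$, the probability that $\omega_l\delta$ is within $4\eta$ of $2\pi\mathbb Z$ is $O(\eta+\delta/m)=O(\eta)$.

Take a grid of spacing $\eta$ in $[1,H]$. The probability that this happens for all $l$ at some grid point is $O(H\eta^{J-1})=o(1)$. Otherwise, for every $\delta\in[1,H]$, some $\omega_l\delta$ is farther than $\eta$ from $2\pi\mathbb Z$. Then $D(\delta)\ge\eta^2/5>3/b$. ∎

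Set
$$
a_l=\frac{2\pi}{n_l},\quad Q=2\pi\sum_l\kappa_lM_lq_l,\quad N=\lceil Qm\rceil,\quad g_l=\frac{\kappa_lM_ln_l}{Qm}.
$$
Then $\sum_lg_l\omega_l=1$. Also $N\ge\sum_lM_ln_l$, because $\kappa_l\omega_l>1$.

The variables are $w=(\sigma,p_1,\dots,p_J)\in\mathbb R\times\mathbb C^J$. Define the real linear forms
$$
\Lambda_s(w)=\sigma-\sum_l\Big[b\big(\sigma-\operatorname{Re}(p_le^{-i\omega_ls})\big)+g_l\operatorname{Im}(p_le^{-i\omega_ls})\Big].
$$
We require the following affine functions to be positive:

- *Sides:* $\sigma-\operatorname{Re}(p_le^{-ia_lj})$ for $1\le l\le J$ and $0\le j<n_l$, each taken $M_l$ times.
- *Scale:* $\sigma$, taken $N-\sum_lM_ln_l$ times.
- *Cuts:* $1-e^{-s}\Lambda_s(w)$ for $s\in h\mathbb Z\cap[0,H]$, each taken $\mu$ times.

There are $O(m^{1-6\alpha})$ distinct cuts. Let $\Phi$ be the sum of the logarithms of all these functions, with multiplicities.

The $k$th iterate will be close to the point $e^\tau(1,e^{i\omega_1\tau},\dots,e^{i\omega_J\tau})$ with $\tau=k/m$. At this point, cut $s$ has slack $G(\tau-s)$, where
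$$
G(\delta)=1-e^\delta\Big(1-bD(\delta)-\sum_lg_l\sin\omega_l\delta\Big).
$$
From $\sum g_l\omega_l=1$ and Lemma 4 we get
$$
\begin{aligned}
G(\delta)&=(1+o(1))\,be^\delta D(\delta)=\Theta(b\delta^2)&&(|\delta|\le1),\\
G(\delta)&\ge1+e^\delta&&(1\le|\delta|\le H).
\end{aligned}\tag{6}
$$
Moreover, $1-G(\delta)=O(be^\delta)$ and $G'(\delta)=O(be^\delta\min\{|\delta|,1\})$.

For $\tau\in[0,H-1]$, define $u_\tau>-\min_sG(\tau-s)$ and $\lambda_\tau>0$ by
$$
\bar x_s=u_\tau+G(\tau-s),\qquad \mu\sum_s\bar x_s^{-1}=N,\qquad \mu\sum_s\bar x_s^{-2}=\lambda_\tau^{-2}. \tag{7}
$$
The middle equation has a unique solution by monotonicity. Call a cut *near* if $|\tau-s|<h$, and *far* otherwise. At most two cuts are near.

**Lemma 5.** *Uniformly in $\tau$, all cuts have $\bar x_s\ge\mu/N$, and far cuts have $\bar x_s=\Omega(h^2(1+e^{\tau-s}))$. Furthermore,*
$$
u_\tau=o(1),\quad \lambda_\tau=\Theta(\sqrt\mu/m),\quad u_{\tau+1/m}-u_\tau=o(1/m),\quad \lambda_{\tau+1/m}/\lambda_\tau=1+o(1).
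$$

**Proof.** The first bound follows from (7). Some cut $s'$ has $|\tau-s'|\le h/2$. The even function $D$ increases on $[0,1]$, and $D(h)=(4-o(1))D(h/2)$. Since $e/4<3/4$, (6) gives $G(\tau-s')\le\frac34G(\tau-s)$ for every far cut $s$. Hence $\bar x_s\ge G(\tau-s)/4$, which proves the bound for far cuts.

The far cuts contribute $O(\mu m^{1-2\alpha})=o(N)$ to the middle equation of (7). So some near cut has $\bar x_s\le3\mu/N$. This gives $u_\tau=o(1)$ and $\sum_s\bar x_s^{-2}=\Theta(m^2/\mu^2)$, and thus the estimate of $\lambda_\tau$.

Differentiating (7), and treating near and far cuts separately, yields
$$
\frac{du_\tau}{d\tau}=-\frac{\sum_sG'(\tau-s)\bar x_s^{-2}}{\sum_s\bar x_s^{-2}}
=O(bh)+O(\mu^2m^{3\alpha-1})=O(bh).
$$
Consequently $d\log\bar x_s/d\tau$ is $O(bhm/\mu)$ for near cuts and $O(b/h^2)$ for far cuts. Both are $o(m)$. Integration over an interval of length $1/m$ proves the last two claims. ∎

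For $\tau\in m^{-1}\mathbb Z\cap[0,H-1]$, define $\tilde w=(\tilde\sigma,\tilde p)$ by
$$
\tilde\sigma=(1+u_\tau)e^{-\tau}\sigma,\qquad \tilde p_l=(1+u_\tau)e^{-\tau-i\omega_l\tau}p_l.
$$
The *chart at $\tau$* consists of the affine coordinates $(z_l,y_l,v)$ given by
$$
\tilde p_l=\tilde\sigma-\tfrac12a_l^2y_l+ia_lz_l,\qquad
\tilde\sigma=1-\lambda_\tau v+\sum_l\big(g_la_lz_l+\tfrac12ba_l^2y_l\big). \tag{8}
$$

**Lemma 6.** *For large $m$, all constraints are positive on $\mathcal C$ in every chart. As $m\to\infty$, the first two derivatives of $\Phi$ converge to those of $\Psi$, and the change from the chart at $\tau$ to the chart at $\tau+1/m$ converges to $S$. The convergence is uniform on $\mathcal C$ and in $\tau$.*

**Proof.** Write $\lambda=\lambda_\tau$. Error terms for functions are understood in $C^2(\mathcal C)$.

*Sides and scale.* The angle $\omega_l\tau$ is a multiple of $a_l$, so the rotation only permutes the sides. Write $\tilde p_l/\tilde\sigma=e^{i\phi}/\cosh\psi$. By (8), this is possible with $n_l\phi\to2\pi z_l$ and $n_l\psi\to2\pi\sqrt{y_l-z_l^2}$. In particular $n_l\log\cosh\psi\to0$. We use the identity
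$$
\prod_{j=0}^{n_l-1}\big(\cosh\psi-\cos(\phi-a_lj)\big)=2^{1-n_l}(\cosh n_l\psi-\cos n_l\phi).
$$
It shows that, up to a constant, the sides and the scale contribute $N\log\tilde\sigma+\sum_lM_lB(z_l,y_l)+o(1)$. We have $Ng_la_l\to2\pi\kappa_lM_l$, $Nba_l^2\to0$, and $N\lambda^2\to0$. So this contribution equals
$$
\sum_lM_l\Psi_{\kappa_l}(z_l,y_l)-N\lambda v+o(1). \tag{9}
$$

*Cuts.* By (8), $\tilde w=(1-\lambda v)(1,\dots,1)+w'$. Here $w'$ is linear in $(z,y)$ with coefficients $O(1/m)$, and $\Lambda_0(w')=0$. The coefficients of $\Lambda_{-\delta}-\Lambda_0$ are $O(b\min\{|\delta|,1\})$. Hence
$$
e^\delta\Lambda_{-\delta}(\tilde w)=(1-G(\delta))(1-\lambda v)+E_\delta, \tag{10}
$$
where $E_\delta$ is a linear form with coefficients $O(be^\delta\min\{|\delta|,1\}/m)$. With $\delta=\tau-s$, the slack of cut $s$ multiplied by $1+u_\tau$ is therefore
$$
\bar x_s+(1-G(\delta))\lambda v-E_\delta. \tag{11}
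$$

For a far cut, the linear part of (11) divided by $\bar x_s$ is $O(b\sqrt\mu/(mh^2))$. All far cuts together thus contribute a constant plus $O(\mu^{3/2}m^{-\alpha})=o(1)$.

For a near cut, (11) equals $\bar x_s+\lambda v+O(bh/m)$. Since $\lambda/\bar x_s=O(\mu^{-1/2})$ and $\mu/\bar x_s\le N$, its contribution is a constant plus
$$
\frac{\mu\lambda v}{\bar x_s}-\frac{\mu\lambda^2v^2}{2\bar x_s^2}+O(bh+\mu^{-1/2}).
$$
Including the far cuts in the sums of the first two terms changes those sums by $o(1)$. By (7), the cuts contribute a constant plus $N\lambda v-v^2/2+o(1)$. Adding (9) gives $\Psi$. These estimates also prove positivity.

*Change of chart.* Passing to $\tau+1/m$ rotates $\tilde p_l$ by $-q_la_l$ and multiplies $\tilde w$ by $e^{-1/m}(1+o(1/m))$. The first equation of (8) gives
$$
z_l^+=z_l-q_l+o(1),\qquad y_l^+=y_l-2q_lz_l+q_l^2+o(1).
$$
In each chart $\Lambda_0(\tilde w)=1-\lambda_\tau v$. Applying (10) with $\delta=-1/m$ gives $\lambda_{\tau+1/m}v^+=\lambda_\tau v+o(1/m)$. By Lemma 5, $v^+=v+o(1)$. ∎

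**Theorem 2.** *For every $\gamma\in(0,1)$ there is $C$ such that, for every sufficiently large $n$, some canonical linear program with $n$ variables has the following properties.*

1. *Its feasible set has dimension at most $C$, and $c=(1,0,\dots,0)$.*
2. *The matrix $A$ has fewer than $n$ rows. Each row has at most $C$ nonzero entries, which are integers of absolute value at most $n^C$.*
3. *Karmarkar's algorithm with exact line search satisfies*
$$
\mathrm{gap}_k\ge n^{-3}\exp(-Ck/n)\qquad(0\le k\le n^{2-\gamma}).
$$

**Proof.** Take $m=\lfloor n/(2Q)\rfloor$. Let $w^0$ be a point whose coordinates in the chart at $0$ belong to $\mathcal B$.

We first make the data integral. Assign $s=0$ to the sides and the scale. By Lemma 5 and the proof of Lemma 6, on $\mathcal C$ in the chart at $\tau$, every constraint $\ell$ satisfies
$$
\ell=\Omega\big(m^{-2}(1+e^{\tau-s})\big),\qquad \ell=O(be^\tau). \tag{12}
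$$
Let $f_1,\dots,f_{2J+1}$ be the basis of linear forms $\sigma$, $2\sigma+\operatorname{Re}p_l$, $2\sigma+\operatorname{Im}p_l$. Put $\nu(s)=\lceil\log_2(m^5e^s)\rceil$. For the integers $\nu(0)\le\nu\le\nu(H)$, add the constraints
$$
X_{\nu,j}(w)=1+2^{-\nu}f_j(w-w^0)>0.
$$
On $\mathcal C$ they are at least $1/2+2^{-\nu}\sigma$, so their logarithmic gradients in the chart are $O(\sqrt\mu/m)$. There are $O(H)$ of them, and Lemma 6 remains true.

Write each original constraint as
$$
\ell(w)/\ell(w^0)=1+\sum_jc_{\ell j}\big(X_{\nu(s),j}(w)-1\big).
$$
By (12), $c_{\ell j}=O(bm^7)$. Round these coefficients to integers, and call the resulting function $X_\ell$.

Again by (12), the changes in the value and in the chart gradient are $O(bm^{-3})$ times the value. Each logarithmic gradient is bounded, since the sum of their outer products is $-\nabla^2\Phi$. The first two derivatives of $\Phi$ thus change by $O(nbm^{-3})=o(1)$, and Lemma 6 still holds.

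In the direction $(\sigma,p)=(1,0)$, the sum $\sum_jc_{\ell j}f_j$ is $\Omega(m^5/b)$ before rounding and changes by $O(1)$. So all nonconstant constraints increase in this direction.

There are $N+o(m)<n$ constraints so far. Add a first coordinate $X_0=1$, and further copies of it to reach $n$ coordinates. Then $X(w^0)=\mathbf e$, and Section 2 yields a canonical problem. Its equations are
$$
2x_{\nu+1,j}=x_{\nu,j}+x_0,\qquad x_\ell-x_0=\sum_jc_{\ell j}(x_{\nu(s),j}-x_0),
$$
together with those for the copies of $x_0$. This proves the first two properties.

By Lemmas 1, 3 and 6 and induction, the coordinates of $w^k$ in the chart at $k/m$ belong to $\mathcal B$ for all $k\le m(H-1)$. For large $n$, this range includes all $k\le n^{2-\gamma}$. By (12), each coordinate of $X(w^k)$ is $O(bm^2e^{k/m})$, and hence at most $n^3e^{k/m}$. Now (1) proves the third property. ∎

**Corollary 1.** *For $\exp(-n^{1-\gamma})\le\varepsilon\le n^{-4}$, the worst-case number of iterations with exact line search on canonical linear programs is $\Theta(n\log(1/\varepsilon))$. There are also programs of input length $L=O(n\log n)$ on which reaching $\mathrm{gap}_k\le2^{-L}$ takes more than $n^{2-\gamma}$ iterations.*

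**Proof.** The upper bound is Theorem 1. By Theorem 2, reaching $\varepsilon\le n^{-4}$ takes at least $\min\{n^{2-\gamma},\ n\log(1/\varepsilon)/(4C)\}$ iterations. Listing the nonzero entries of the data takes $L=O(n\log n)$ bits, with $L\ge n$. The gap exceeds $2^{-n}$ throughout the range of Theorem 2. ∎

*Remark.* The proof of Lemma 3 tolerates a sufficiently small constant error in the step length $t$ at every iteration. The lower bound therefore also holds for sufficiently accurate approximate line searches.

## 5 Application to semidefinite programming

A block of order two provides a parabola at the cost of two units of rank. Its boundary is never used up, and no periodic regime is needed. Muramatsu [11] earlier used the curvature of the semidefinite cone to make the affine scaling method fail.

**Theorem 3.** *For every $n\ge11$, there is a canonical problem over $\mathbb R_+^{n-2}\times\mathbb S^2_+$ on which Karmarkar's algorithm, with arbitrary step lengths, satisfies*
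$$
\mathrm{gap}_k\ge\exp\Big(-4-\frac{8k}{n-3}\Big)\qquad\text{for all }k\ge0.
$$

**Proof.** Let $N=n-3$. Apply the construction of Section 2 to
$$
X(z,y)=\Big(1,\ \underbrace{z,\dots,z}_{N},\ \begin{pmatrix}1&z\\z&y\end{pmatrix}\Big),\qquad (z_0,y_0)=(1,\ 1+2/N).
$$
With $s=y-z^2$, we have $\Phi=N\log z+\log s$. Its first two derivatives in the direction $(p,\ 2zp+q)$ are
$$
\frac{Np}z+\frac qs,\qquad -\frac{Np^2}{z^2}-\frac{2p^2}s-\frac{q^2}{s^2}.
$$
Put $\rho=s/z^2$. The Newton direction has $q=s$ and $p/z=N\rho/(N\rho+2)$.

Parametrize a step by $z^+=z/(1-u)$, where $0\le u<1$. Substituting into $s^+=s+tq-t^2p^2$ gives
$$
0<\rho^+=(1-u)\rho+\frac{2u(1-u)}N-u^2\le(1-u)\rho+\frac{2u}N-u^2.
$$
By induction $\rho\le2/N$, and so $u^2\le2/N\le1/4$. Summing over the first $k$ steps and using $u^2\ge4u/N-4/N^2$, we obtain
$$
\frac4N\sum u-\frac{4k}{N^2}\le\sum u^2\le\frac2N+\frac2N\sum u.
$$
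Thus $\sum u\le1+2k/N$. Since $-\log(1-u)\le2u$ for $u\le1/2$, we get $\log z_k\le2+4k/N$. Finally, $z\ge1$ and $s\le2z^2/N$ imply
$$
\langle X(z_0,y_0)^{-1},X(z,y)\rangle=2+Nz+\tfrac N2\big((z-1)^2+s\big)\le nz^2.
$$
By (1), $\mathrm{gap}_k\ge z_k^{-2}$. ∎

Together with Theorem 1, this shows that the best possible sequence of step lengths needs $\Theta(n\log(1/\varepsilon))$ iterations on this problem, for every $\varepsilon\le e^{-5}$.

## 6 Summary

The factor $n$ in the analysis of Karmarkar's algorithm is a property of the algorithm. For linear programs it is attained under exact line search, on sparse instances with small integer coefficients. For semidefinite programs it is attained on one instance for each $n$, at every accuracy and under every step rule. Our linear programming result does not cover fixed step lengths or accuracies below $\exp(-n^{1-\gamma})$.

## References

1. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. arXiv:1708.01544 (2017)
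2. Allamigeon, X., Gaubert, S., Vandame, N.: No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186 (2022)
3. Anstreicher, K.M.: The worst-case step in Karmarkar's algorithm. Math. Oper. Res. 14 (1989)
4. Anstreicher, K.M.: On the performance of Karmarkar's algorithm over a sequence of iterations. SIAM J. Optim. 1 (1991)
5. Bayer, D.A., Lagarias, J.C.: Karmarkar's linear programming algorithm and Newton's method. Math. Program. 50 (1991)
6. Bertsimas, D., Luo, X.: On the worst case complexity of potential reduction algorithms for linear programming. Math. Program. 77 (1997)
7. Chubanov, S.: A polynomial projective algorithm for convex feasibility problems with positive-definite constraints. arXiv:2506.15484 (2025)
8. Dikin, I.I.: On the speed of an iterative process. Upravlyaemye Sistemy 12 (1974)
9. Karmarkar, N.: A new polynomial-time algorithm for linear programming. Combinatorica 4 (1984)
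10. McDiarmid, C.: On the improvement per iteration in Karmarkar's algorithm for linear programming. Math. Program. 46 (1990)
11. Muramatsu, M.: Affine scaling algorithm fails for semidefinite programming. Math. Program. 83 (1998)
12. Nesterov, Y., Nemirovskii, A.: Interior-Point Polynomial Algorithms in Convex Programming. SIAM (1994)
13. Powell, M.J.D.: On the number of iterations of Karmarkar's algorithm for linear programming. Math. Program. 62 (1993)
14. Renegar, J.: A polynomial-time algorithm, based on Newton's method, for linear programming. Math. Program. 40 (1988)
15. Stewart, G.W.: On scaled projections and pseudoinverses. Linear Algebra Appl. 112 (1989)
16. Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Ann. Oper. Res. 62 (1996)
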